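\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{assu}{Assumption}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\ns}{\nu^\star}
\newcommand{\ks}{k^\star}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ml}{\widehat\nu_n^{\,\mathrm{ML}}}

\begin{document}

\title{Minimax rates, and a failure of maximum likelihood, for a ballistic random walk in a random environment with colliding atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-dimensional ballistic random walk in a uniformly elliptic i.i.d.\ environment is observed until it hits site $n$. The environment law has at most $k$ atoms and is close to a law with $\ks<k$ atoms and tail exponent $\kappa$; its own exponent is at most $\kappa+1/\log n$. Let $s=2(k-\ks)+1$. We prove that the minimax Wasserstein risk has order $n^{-1/(2s)}$, $(n\log n)^{-1/(2s)}$ or $n^{-1/(2\kappa)}$ according as $\kappa>s$, $\kappa=s$ or $\kappa<s$. In the last case we also find the sharp dependence on $k$. For fixed $k$, maximum likelihood attains these rates up to a power of $\log n$. However, when $\kappa<s-1$ is not an integer, it loses a factor of order at least $(\log\log n)^{1/(2\kappa)}$.
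\end{abstract}

\section{Introduction}

A random walk in a random environment (RWRE) models a particle whose transition probabilities are themselves drawn at random. In dimension one, Solomon \cite{Sol} determined when the walk is transient and when it is ballistic. Kesten, Kozlov and Spitzer \cite{KKS} showed that its fluctuations are governed by an exponent $\kappa$, which measures how rare the deep traps of the environment are.

This article is concerned with estimating the environment law from one trajectory, stopped at a distant site $n$. Adelman and Enriquez \cite{AE} proposed moment estimators, and Comets et al.\ \cite{CFLLM} proved consistency of a maximum likelihood estimator (MLE) for ballistic walks. Falconnet, Loukianova and Matias \cite{FLM} showed that in regular models this MLE converges at rate $n^{-1/2}$ and is efficient, and they stressed that its fluctuations do not follow those of the walk. Their theorem covers laws with two unknown atoms, under a third moment condition, as long as the atoms stay apart and their weights stay away from zero. Later work treats sub-ballistic walks \cite{FGL} and gives nonparametric upper bounds for laws with a H\"older distribution function or density \cite{DL,HLM}.

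We ask how much of \cite{FLM} remains true when the atoms may collide, as they must be allowed to if only an upper bound $k$ on their number is known. For independent samples from a regular finite mixture, Heinrich and Kahn \cite{HK} found the minimax rate $n^{-1/(2s)}$, with $s=2(k-\ks)+1$, near a law with $\ks$ atoms; see also Wu and Yang \cite{WY}. For a ballistic RWRE we prove that this is the local minimax rate exactly when $\kappa>s$. When $\kappa<s$ the rate is $n^{-1/(2\kappa)}$, so that further atoms no longer change the exponent. The reason is that a fraction $h^{2\kappa}$ of the sites is visited often enough to resolve two atoms at distance $h$, while a typical site carries information of order $h^{2s}$. Thus $\kappa$ reappears in a finite-dimensional ballistic model. Efficiency of the MLE does not survive either: for non-integer $\kappa<s-1$, the MLE does not even attain the optimal rate.

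Several tools come from earlier work. Moment matching, and the use of Newton interpolation to compare discrete laws, follow \cite{HK,WY}. The selection of frequently visited sites is an idea of Diel and Lerasle \cite{DL}. Polynomial approximation with controlled Bernstein coefficients was used for binomial mixtures in \cite{LRSS,VKVK}. Binomial mixtures with unequal numbers of trials, prescribed or chosen by the statistician, are studied in \cite{LK,Rep}; here these numbers are produced by the walk and depend on the unknown law. Our lower bound for the MLE rests on a divergence of the likelihood ratio like the one Hartigan \cite{Har} found for normal mixtures with unbounded means.

The rest of the article is arranged as follows. Section~\ref{s:mat} describes the model and states the results, and Section~\ref{s:ex} gives examples. The minimax lower bounds are proved in Section~\ref{s:low} and the matching upper bounds in Section~\ref{s:up}. Section~\ref{s:mle} deals with the MLE.

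\section{Material and results}\label{s:mat}

\subsection{The walk and its tail exponent}

Fix $\alpha\in(0,1/2)$ and let $I=[\alpha,1-\alpha]$. Let $(\omega_x)_{x\in\mathbb Z}$ be i.i.d.\ with law $\nu$ on $I$. Given $\omega$, the walk starts at $0$ and steps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. We write $\PP^\nu$ and $\EE^\nu$ for the joint law of the environment and the walk and for its expectation. The path is observed up to the hitting time $T_n$ of $n$, and $\PP^\nu_n$ is the law of this observation.

Put $\rho(a)=(1-a)/a$ and $\nu(f)=\int f\,\dd\nu$. The walk is ballistic to the right when $\nu(\rho)<1$. In that case we set
\[
\kappa(\nu)=\sup\{z>0:\nu(\rho^z)\le1\}\in(1,\infty].
\]
If $\kappa(\nu)$ is finite, it is the positive root of $\nu(\rho^z)=1$.

\subsection{The underlying branching process}

We use the representation of \cite{KKS}. Give each site $x$ an infinite sequence of coins which, given $\omega$, are independent and show ``right'' with probability $\omega_x$. The walk uses one coin at each visit. Give site $n-t$ the index $t$, and let $R_t$ and $Z_t$ count the right and left steps made from it before $T_n$. Then $Z_0=0$ and, for $1\le t\le n$,
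\[
R_t=Z_{t-1}+1,\qquad Z_t=\text{number of left coins before the $R_t$-th right coin at index }t .
\]
We continue this recursion for $t>n$ with fresh independent sites. Let $\G_t$ be generated by the environment and coins of index at most $t$. Define
\[
p_u^R(y)=\binom{R+y-1}{y}\frac{u^y}{(1+u)^{R+y}},\qquad Q_\nu^R=\int p^R_{\rho(a)}\,\dd\nu(a).
\]
Given $\G_{t-1}$, the variable $Z_t$ has law $Q_\nu^{R_t}$. Finally let
\[
N(x)=\#\{1\le t\le n: R_t\ge x\}.
\]
Power tails in this setting go back to \cite{KKS}. We need bounds that are uniform in $\nu$ and allow lattice laws, so we prove the following in Section~\ref{s:count}.

\begin{prop}\label{p:count}
Let $0<\lambda<1\le z\le z_0$ and $\nu(\rho)\le\lambda$. With constants depending only on $\alpha,\lambda,z_0$, the following hold for all $x\ge1$ and $t,n\ge1$.
\begin{itemize}
\item[i)] If $\nu(\rho^z)\le1$, then $\PP^\nu(R_t\ge x)\le Cx^{-z}$.
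\item[ii)] If $\nu(\rho^z)\ge1$, then $\PP^\nu(N(x)<cnx^{-z})\le C\exp(-cnx^{-z})$.
\item[iii)] We have $\EE^\nu R_t\le C$ and $\PP^\nu(R_t=1)\ge1-\lambda$. If $|g|\le1$, then $\sum_{t\le n}g(R_t,Z_t)$ has variance at most $Cn$.
\end{itemize}
\end{prop}

For an integer $x$ and $t\ge2$ we have $\PP^\nu(R_t\ge x)\ge\alpha^x$. Hence, by iii),
\begin{equation}\label{e:fixed}
\PP^\nu(N(x)<c_xn)\le C_x/n .
\end{equation}

\subsection{Model and assumptions}

Let $\M_k$ be the compact set of laws on $I$ with at most $k$ atoms. Our loss is the Wasserstein distance $W(\mu,\nu)$, the supremum of $\mu(f)-\nu(f)$ over $1$-Lipschitz $f$. It equals the $L^1$ distance between the distribution functions.

\begin{defi}
An MLE $\ml$ is any maximiser over $\M_k$ of
\[
\ell_n(\mu)=\sum_{t=1}^n\log Q_\mu^{R_t}(Z_t).
\]
\end{defi}

Up to a term free of $\mu$, this is the criterion of \cite{CFLLM,FLM}.

\begin{assu}\label{a:1}
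The law $\ns=\sum_{i=1}^{\ks}\pi_i\delta_{a_i}$ has positive weights and distinct atoms in the interior of $I$, and $\ns(\rho)<1$. Moreover $k>\ks$.
\end{assu}

We write $\kappa=\kappa(\ns)$, $r=k-\ks$ and $s=2r+1$. Fix $\eta>0$ small enough, depending only on $\alpha$ and $\ns$. In particular, $\nu(\rho)\le\lambda<1$ whenever $W(\nu,\ns)\le\eta$. If $\kappa<\infty$, then $\kappa(\cdot)$ is also Lipschitz on this ball. Indeed, near $(\ns,\kappa)$ the quantity $\nu(\rho^z)$ is Lipschitz in $\nu$, and its $z$-derivative is bounded below by a positive constant. Define
\begin{align*}
\V_{n,k}&=\{\nu\in\M_k:\ W(\nu,\ns)\le\eta,\ \kappa(\nu)\le\kappa+1/\log n\},\\
\mathcal R_{n,k}&=\inf_{\widehat\nu}\ \sup_{\nu\in\V_{n,k}}\EE^\nu W(\widehat\nu,\nu),
\end{align*}
where the infimum is over all estimators based on the path up to $T_n$. The constraint on $\kappa(\nu)$ is there because the rate depends on this exponent. The set $\V_{n,k}$ contains all laws of $\M_k$ within distance $c/\log n$ of $\ns$.

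\subsection{Results}

\begin{theo}[Local minimax rate]\label{t:rate}
Under Assumption~\ref{a:1}, for fixed $k$ and $n\to\infty$,
\[
\mathcal R_{n,k}\asymp\varepsilon_n:=
\begin{cases}
n^{-1/(2s)}&\text{if }\kappa>s,\\
(n\log n)^{-1/(2s)}&\text{if }\kappa=s,\\
n^{-1/(2\kappa)}&\text{if }\kappa<s.
\end{cases}
\]
The lower bound already holds over two laws within distance $O(\varepsilon_n)$ of $\ns$.
\end{theo}

\begin{theo}[Dependence on the number of atoms]\label{t:k}
Under Assumption~\ref{a:1} with $\kappa<\infty$, there are positive $c,C,n_0$, independent of $k$, such that for all $n\ge n_0$ and all $k$ with $s>\kappa$,
\[
c\,(K/n)^{1/(2\kappa)}\le\mathcal R_{n,k}\le C\,(K/n)^{1/(2\kappa)},\qquad K=\min\{k,\,n^{1/(2\kappa+1)}\}.
\]
The upper bound is attained by an estimator that depends on neither $\ns$ nor $\kappa$.
\end{theo}

\begin{theo}[Maximum likelihood]\label{t:mle}
Under Assumption~\ref{a:1}, fix $k$ and any choice of MLE. For large $n$:
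\begin{itemize}
\item[i)] $\sup_{\nu\in\V_{n,k}}\EE^\nu W(\ml,\nu)\le C(\log n/n)^{1/(2\min\{\kappa,s\})}$.
\item[ii)] If $\kappa<s-1$ and $\kappa$ is not an integer, there are laws $\nu_n\in\V_{n,k}$, converging to $\ns$, such that
\[
\PP^{\nu_n}\Big(W(\ml,\nu_n)\ge c\,(\log\log n)^{1/(2\kappa)}\varepsilon_n\Big)\ge\frac12 .
\]
\end{itemize}
\end{theo}

\begin{rema}
We do not determine the exact order of the maximal risk of the MLE. Nor do we decide whether it is rate optimal for the values of $\kappa$ excluded in ii).
\end{rema}

In the proofs of the theorems, $n$ is large and the positive constants $c,C$ may depend on $\alpha,\ns,\eta$. They may also depend on $k$, except in the proof of Theorem~\ref{t:k}.

\section{Examples}\label{s:ex}

\subsection{Two atoms merging into one}

Let $\ns=\delta_a$ with $a>1/2$, and $k=2$. This is the two-atom model of \cite{FLM} with the separation removed. Here $\kappa=\infty$, and the rate drops from $n^{-1/2}$ to $n^{-1/6}$, as for independent samples.

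\subsection{A two-point law with spare atoms}

Let $\ks=2$ and $k=3$. The rate is $n^{-1/6}$ if and only if $\ns(\rho^3)<1$. This third moment condition is the one used in \cite{FLM} as a sufficient condition for asymptotic normality. With one spare atom it becomes an exact threshold.

The simulations of \cite{FLM} use $\ns=0.3\,\delta_{0.4}+0.7\,\delta_{0.7}$. For this law $\ns(\rho^2)\approx0.80$, $\ns(\rho^3)\approx1.07$ and $\kappa\approx2.80$. The optimal rate is therefore about $n^{-0.178}$ for every fixed $k\ge3$, in place of the rates $n^{-1/6},n^{-1/10},n^{-1/14},\dots$ of \cite{HK}. The MLE misses it for every $k\ge4$.

\subsection{The Temkin law}

Let $\ns=p\delta_a+(1-p)\delta_{1-a}$ with $1/2<a<p<1$. Then $\kappa=\log\frac p{1-p}\big/\log\frac a{1-a}$, so all three regimes occur. For $a=2/3$, $p=8/9$ and $k=3$, the rate is $(n\log n)^{-1/6}$.

\section{Lower bounds}\label{s:low}

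\subsection{Frequently visited sites}\label{s:count}

We prove Proposition~\ref{p:count}. Let $\rho_t$ be the value of $\rho$ at index $t$, let $\Pi_j=\rho_1\cdots\rho_j$, and let $A=\rho(\alpha)>1$. Composing generating functions shows that, given the environment, $Z_t$ is geometric on $\{0,1,\dots\}$ with mean $S_t$, where $S_0=0$ and $S_t=\rho_t(1+S_{t-1})$. The variable $S_t$ is stochastically smaller than $S=\sum_{j\ge1}\Pi_j$. If the recursion is restarted from $0$ at time $t'$ with the same coins, the new process lies below $Z$ and is independent of $\G_{t'}$.

\emph{Proof of i).} Let $\zeta(y)=\#\{j\ge1:\Pi_j>y\}$. We claim that
\[
\PP^\nu(\zeta(y)>l)\le Cy^{-z}\lambda^l\qquad(y>0,\ l=0,1,\dots).
\]
For $y<1$, Markov's inequality gives the bound $\sum_{j>l}\lambda^j/y$, which suffices. For $y\ge1$, the supermartingale $\Pi_j^z$ exceeds $y^z$ with probability at most $y^{-z}$. At the first such time $\tau$ we have $\Pi_\tau\le Ay$. Then $\zeta(y)>l$ requires $\Pi_{\tau+j}/\Pi_\tau>1/A$ for some $j\ge l$, which has conditional probability at most $A\sum_{j\ge l}\lambda^j$. This proves the claim.

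It follows that $\|\zeta(y)\|_{2z}\le Cy^{-1/2}$. By Minkowski's inequality, $\sum_j\min\{\Pi_j,x\}=\int_0^x\zeta(y)\,\dd y$ has $L^{2z}$ norm at most $C\sqrt x$. This sum is at least $x$ when $S\ge x$, so $\PP^\nu(S\ge x)\le Cx^{-z}$. Finally,
$\PP^\nu(Z_t\ge j)\le\EE^\nu e^{-j/(1+S)}\le Cj^{-z}$.

\emph{Proof of ii).} We may assume $x>1$. Let $\tau$ be the first $j\ge1$ with $\Pi_j\notin(1,x)$, so that $\PP^\nu(\tau>l)\le\lambda^l$. On $\{\Pi_\tau\le1\}$ we have $\Pi_\tau^z\le\rho_1$. Optional stopping for the submartingale $\Pi^z_j$ gives
\[
1\le\EE^\nu\Pi_\tau^z\le\lambda+(Ax)^z\,\PP^\nu(\Pi_\tau\ge x).
\]
If $\Pi_\tau\ge x$, then $S_\tau\ge x$, and $R_{\tau+1}\ge x$ with probability at least $1/e$ given the environment. Thus the block $\{1,\dots,\tau\}$ produces such an index with probability at least $cx^{-z}$. Restarting at $\tau$ and repeating gives i.i.d.\ blocks. The first $\lfloor cn\rfloor$ of them end before $n$, except with probability $Ce^{-cn}$. The Chernoff bound for the number of successful blocks concludes the proof.

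\emph{Proof of iii).} We have $\EE^\nu S\le\lambda/(1-\lambda)$, which gives the first two bounds, the second by Jensen's inequality. For $t\ge t'$, the difference between $Z_t$ and the process restarted at $t'$ has mean at most $C\lambda^{t-t'}$. It is integer valued, so the covariances of the variables $g(R_t,Z_t)$ decay geometrically. \qed

\subsection{Two laws that are hard to distinguish}

Fix $v\in\rho(I)$ and put $V=v(1+v)$. For $u,u'>0$ at distance less than $\sqrt V$ from $v$, summing the negative binomial series gives
\begin{equation}\label{e:kernel}
\sum_y\frac{p^R_u(y)\,p^R_{u'}(y)}{p^R_v(y)}=\Big(1-\frac{(u-v)(u'-v)}V\Big)^{-R}.
\end{equation}
Comparing coefficients yields the classical Meixner expansion
\begin{equation}\label{e:meixner}
\frac{p_u^R}{p_v^R}=\sum_{j\ge0}(u-v)^jH^{R,v}_j,\qquad
\|H^{R,v}_j\|^2_{L^2(p_v^R)}=\binom{R+j-1}jV^{-j}\le(R/V)^j,
\end{equation}
where $H_0^{R,v}=1$ and the $H_j^{R,v}$ are orthogonal in $L^2(p^R_v)$. The series converges pointwise and in $L^2(p_v^R)$.

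Let $q\ge2$ be an integer and $1/n\le h\le1/2$. For $e\in\{0,1\}$ and $[u,u+qh]\subset\rho(I)$, let $\mu_u^e$ be the law on $I$ under which $\rho$ has distribution
\[
2^{1-q}\sum_{0\le j\le q,\ j\equiv e\ (\mathrm{mod}\ 2)}\binom qj\delta_{u+jh}.
\]
A $q$-th finite difference annihilates polynomials of degree less than $q$. So the moments of $\rho$ of order less than $q$ agree under $\mu^0_u$ and $\mu^1_u$. Also $W(\mu_u^0,\mu_u^1)\ge ch$.

Let $\Psi_q(h)$ equal $h^{2q}$, $h^{2q}\log(1/h)$ or $h^{2\kappa}$ according as $\kappa>q$, $\kappa=q$ or $\kappa<q$. Call $\nu$ \emph{admissible} if $W(\nu,\ns)\le\eta$ and, in addition, $|\kappa(\nu)-\kappa|\le1/\log n$ when $\kappa<\infty$, or $\kappa(\nu)\ge q+1$ when $\kappa=\infty$.

\begin{lemm}\label{l:kl}
Let $\psi_q(y)=\min\{y,y^q\}$. For admissible $\nu$, with constants that may depend on $q$,
\begin{equation}\label{e:psi}
\EE^\nu\psi_q(R_th^2)\le C\Psi_q(h).
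\end{equation}
If moreover $\nu=(1-w)\nu'+w\mu_u^e$ and $\tilde\nu=(1-w)\nu'+w\mu_u^{1-e}$ for a law $\nu'$ on $I$ and $0\le w\le1$, then
\[
\KL(\PP_n^\nu\,\|\,\PP_n^{\tilde\nu})\le Cw\,\big(n\Psi_q(h)+h^2\big).
\]
\end{lemm}

\begin{proof}
Apply Proposition~\ref{p:count} i) with $z=\kappa-1/\log n$, or with $z=q+1$ if $\kappa=\infty$:
\[
\EE^\nu\psi_q(R_th^2)\le h^{2q}+C\int_{h^2}^1y^{q-1}(h^2/y)^z\,\dd y+Ch^{2z}.
\]
For finite $\kappa$, replacing $z$ by $\kappa$ costs a factor at most $e^2$, because $h\ge1/n$. This gives \eqref{e:psi}.

Next, $\KL(p^R_{u'}\|p^R_v)=R\,\Phi_v(u')$, where
\begin{equation}\label{e:Phi}
\Phi_v(u')=u'\log\frac{u'}v-(1+u')\log\frac{1+u'}{1+v}=\frac{(u'-v)^2}{2V}+O(|u'-v|^3).
\end{equation}
By joint convexity, the divergence between $Q^R_{\mu_u^e}$ and $Q^R_{\mu_u^{1-e}}$ is at most $CRh^2$. When $Rh^2$ is below a small constant, we bound it by the $\chi^2$ divergence instead. Take for $v$ a value of $\rho$ charged by $\mu_u^{1-e}$, so that $Q^R_{\mu_u^{1-e}}\ge2^{1-q}p_v^R$. Then \eqref{e:meixner} and moment matching give the bound
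\[
2^{q+1}\sum_{j\ge q}(q^2h^2R/V)^j\le C(Rh^2)^q.
\]
Using convexity again, $\KL(Q_\nu^R\|Q^R_{\tilde\nu})\le Cw\psi_q(Rh^2)$ for all $R$.

The probability of a path is the product over all sites of $\int a^R(1-a)^Z\dd\nu(a)$, where $R$ and $Z$ count the right and left steps from the site. Given the coins to the right of a site, $R$ is known and $Z$ has law $Q_\nu^R$, with $Q^0_\nu=\delta_0$. Since $\EE^\nu T_n<\infty$, we may take expectations term by term. The divergence of the path laws is thus the sum over sites of $\EE^\nu\KL(Q_\nu^R\|Q_{\tilde\nu}^R)$. The sites $0,\dots,n-1$ are handled by \eqref{e:psi}. At site $-j<0$, the count $R$ equals the number of left steps from $-j+1$, and so has mean at most $C\lambda^j$. The negative sites therefore contribute at most $Cwh^2$.
\end{proof}

\subsection{Proof of the minimax lower bounds}

Let $q\ge3$ be odd, let $L\ge1$ be an integer, and put $u_l=u+(l-1)(q+1)h$. For $e\in\{0,1\}^L$ define
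\[
\nu_e=\sum_{i\ge2}\pi_i\delta_{a_i}+\frac{\pi_1}L\sum_{l=1}^L\mu_{u_l}^{e_l}.
\]
This law has at most $\ks-1+L(q+1)/2$ atoms. If $\kappa<\infty$, the intermediate value theorem gives $u\in[\rho(a_1)-L(q+1)h,\rho(a_1)]$ with $\nu_0(\rho^\kappa)=1$. If $\kappa=\infty$, take $u=\rho(a_1)$. We have $W(\nu_e,\ns)\le CLh$ and $W(\nu_e,\nu_0)\le Ch$. We choose the parameters as follows, with $c_0$ a small constant.
\begin{itemize}
\item For Theorem~\ref{t:rate}, take $q=s$, $L=1$ and $h=c_0\varepsilon_n$.
\item For Theorem~\ref{t:k}, let $q$ be the least odd integer greater than $\kappa$, so that $q\le s$. Take
\[
L=\big\lfloor\min\{(s+1)/(q+1),\,n^{1/(2\kappa+1)}\}\big\rfloor\asymp K,\qquad h=c_0(L/n)^{1/(2\kappa)}.
\]
Then $Lh\le c_0$ and $h\le n^{-1/(2\kappa+1)}$.
\end{itemize}
In both cases every $\nu_e$ is admissible and belongs to $\V_{n,k}$. If $e$ and $e'$ differ in one coordinate, Lemma~\ref{l:kl} with $w=\pi_1/L$ gives $\KL(\PP_n^{\nu_e}\|\PP_n^{\nu_{e'}})\le1/2$.

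On each of the disjoint intervals $\rho^{-1}((u_l,u_l+qh))$, the distribution function of $\nu_e$ depends only on $e_l$. Its two versions there are at $L^1$ distance at least $ch/L$. Assouad's lemma \cite[Theorem 2.12]{Tsy} now gives $\mathcal R_{n,k}\ge ch$, which is the lower bound in each theorem. \qed

\section{Upper bounds}\label{s:up}

\subsection{From polynomials to the Wasserstein distance}

From now on $m$ ranges over $1,2,4,8,\dots$. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, with the supremum norm $\|\cdot\|$ on $[0,1]$. For a signed measure $\sigma$, put
\[
D_m(\sigma)=\sup\{|\sigma(P)|:P\in\mathcal P_m,\ \|P\|\le1\}.
\]
By Jackson's theorem \cite{DVL}, a $1$-Lipschitz function is within $C/m$ of $\mathcal P_m$. Writing it as a telescoping sum of its approximations gives
\begin{equation}\label{e:jackson}
W(\mu,\nu)\le C\sum_mD_m(\mu-\nu)/m.
\end{equation}
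Let $M=4m^2$. Denote by $\beta_m^\mu$ the law of the proportion of right coins among the first $M$ coins of a site whose environment has law $\mu$.

\begin{lemm}\label{l:bern}
For each $P\in\mathcal P_m$ there is $\widetilde P\in\mathcal P_m$ such that $\|\widetilde P\|\le2\|P\|$ and $\beta^\mu_m(\widetilde P)=\mu(P)$ for all $\mu$.
\end{lemm}

\begin{proof}
The Bernstein operator $B$ of order $M$ maps $\mathcal P_m$ into itself, and $\beta_m^\mu(f)=\mu(Bf)$. Let $\varphi(a)=a(1-a)$. By concavity, $|y-t|/\varphi(t)\le|y-a|/\varphi(a)$ for $t$ between $a$ and $y$. Taylor's formula therefore gives $\|BP-P\|\le\|\varphi P''\|/M$.

With $a=(1-\cos\theta)/2$ we have $\partial^2_\theta P=\varphi P''+\frac12P'\cos\theta$. The inequalities of Bernstein and Markov \cite{DVL} state that $|\partial_\theta^2P|\le m^2\|P\|$ and $\|P'\|\le2m^2\|P\|$. Hence $\|\varphi P''\|\le2m^2\|P\|$, and $B-\mathrm{Id}$ has norm at most $1/2$ on $\mathcal P_m$. Take $\widetilde P=B^{-1}P$.
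\end{proof}

Let $m_1$ be the least power of two with $m_1\ge2k$. The first assertion of the next lemma is of the kind proved in \cite{HK,WY}. The second isolates the one coefficient that must be estimated more accurately when $\kappa=s$. Square brackets denote divided differences; recall that $f[x_0,\dots,x_j]=f^{(j)}(x)/j!$ for some $x\in[x_0,x_j]$.

\begin{lemm}\label{l:mom}
Fix $k>\ks$. Let $\mu,\nu\in\M_k$ with $W(\nu,\ns)\le\eta$. Put $\sigma=\mu-\nu$, $\Delta=D_{m_1}(\sigma)$ and $W=W(\mu,\nu)$. Then $W^s\le C\Delta$.

Moreover, either $W^{s-1}\le C\Delta$, or there are points $x_0<\dots<x_s$ of $I$, including an atom of each of $\mu$ and $\nu$, and a number $b$ with $|b|\le C\Delta$, such that
\begin{gather}
|\sigma(f)-b\,f[x_0,\dots,x_s]|\le C\Delta\|f\|_{C^{s-1}(I)}\quad\text{for all smooth }f,\label{e:top}\\
W^{s-1}\le C\Delta+\frac{C|b|}{\max\{W,\,x_s-x_0\}}.\label{e:refined}
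\end{gather}
\end{lemm}

\begin{proof}
The second assertion implies the first. Let $X$ be the union of the two supports. Replacing $f$ by its Newton interpolation polynomial on $X$ gives
\begin{equation}\label{e:crude}
|\sigma(f)|\le C\Delta\|f\|_{C^{2k}(I)}.
\end{equation}
Let $g$ be the least distance between atoms of $\ns$, with $g=1$ if $\ks=1$, and let $U_i=(a_i-g/4,a_i+g/4)$. If $\eta\le g\min_i\pi_i/16$, then $\nu$ has mass at least $\pi_i/2$ within $g/8$ of $a_i$. If $\mu(U_i)=0$, then \eqref{e:crude} applied to a bump function gives $\Delta\ge c$, and the first alternative holds. So assume that both laws charge every $U_i$.

Cut $X$ into clusters at all gaps larger than $g/(8k)$. A cluster has diameter at most $g/4$ and meets at most one $U_i$. It therefore contains at most $r+1$ atoms of each law, and at most $s+1$ points. If it has $s+1$ points, then it contains $r+1$ atoms of each law, and every other cluster has at most two points.

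For a cluster $J=\{y_0<\dots<y_l\}$, Newton's formula reads
\[
\int_Jf\,\dd\sigma=\sum_{j=0}^lb_{J,j}\,f[y_0,\dots,y_j],\qquad b_{J,j}=\int_J\prod_{i<j}(a-y_i)\,\dd\sigma(a).
\]
The clusters are uniformly separated, so \eqref{e:crude} and a smooth cutoff give $|b_{J,j}|\le C\Delta$. If some cluster has $s+1$ points, call them $x_0,\dots,x_s$ and set $b=b_{J,s}$. Summing over the clusters proves \eqref{e:top}. If there is no such cluster, the same bound holds without the term in $b$.

Assume $W>0$. Take a $1$-Lipschitz function that attains $W$ and vanishes at $0$, and mollify it at scale $W/4$. The result $f$ satisfies $\sigma(f)\ge W/2$, $\|f\|_{C^{s-1}(I)}\le CW^{2-s}$ and $|f^{(s)}|\le CW^{1-s}$. The last bound and the recursion for divided differences give
\[
|f[x_0,\dots,x_s]|\le CW^{2-s}/\max\{W,\,x_s-x_0\}.
\]
Inserting $f$ in \eqref{e:top} yields \eqref{e:refined}. Without the term in $b$, it yields $W^{s-1}\le C\Delta$.
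\end{proof}

\subsection{Estimation away from the critical exponent}

Let $Y_t^m$ be the proportion of right coins among the first $4m^2$ at index $t$. Say that $t$ is \emph{selected at level $m$} if $R_t\ge4m^2$. If also $t\le n$, then $Y_t^m$ can be read from the path. Selection is decided by $\G_{t-1}$, and the coins of index $t$ are independent of $\G_{t-1}$. The successive selected values are therefore i.i.d.\ with law $\beta_m^\nu$. Let $\widehat\beta_m$ be the empirical law of those with $t\le n$, or $\delta_0$ if there are none.

For $m\le k$, let $\mathcal F_m$ be the unit ball of $\mathcal P_m$. For $m>k$, let it consist of the indicators of unions of at most $2k$ intervals. Set
\[
d_m(\mu)=\sup_{f\in\mathcal F_m}|\widehat\beta_m(f)-\beta_m^\mu(f)|\le2.
\]
For $\mu,\nu\in\M_k$ we have
\begin{equation}\label{e:Dd}
D_m(\mu-\nu)\le4\big(d_m(\mu)+d_m(\nu)\big).
\end{equation}
For $m\le k$ this follows from Lemma~\ref{l:bern}. For $m>k$, note that the mass of $\beta_m^\mu-\beta_m^\nu$ at $y/M$ is $\binom My$ times a sum of at most $2k$ real exponentials in $y$. Such a sum vanishes identically or has fewer than $2k$ real zeros. The total variation distance between $\beta_m^\mu$ and $\beta_m^\nu$ is thus attained on $\mathcal F_m$, and Lemma~\ref{l:bern} applies again.

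Let $E_j$ be the supremum over $\mathcal F_m$ of the empirical error for the first $j$ selected values. Then $\|E_j\|_2\le C\sqrt{\min\{k,m\}/j}$ with $C$ universal. For polynomials, expand in an orthonormal basis of $\mathcal P_m\subset L^2(\beta_m^\nu)$ and use Cauchy--Schwarz. For unions of intervals, this is the standard bound $C\sqrt{d/j}$ for a class of Vapnik--Chervonenkis dimension $d=4k$ \cite{DLu}. Since $(E_j)$ is a reverse submartingale, Doob's inequality gives, for every $N>0$,
\begin{equation}\label{e:Ed}
\EE^\nu d_m(\nu)\le C\sqrt{\min\{k,m\}/N}+2\,\PP^\nu\big(N(4m^2)<N\big).
\end{equation}

\emph{The case $\kappa>s$.} Let $\widehat\nu$ minimise $d_{m_1}$ over $\M_k$. By \eqref{e:fixed}, \eqref{e:Dd} and \eqref{e:Ed}, we have $\EE^\nu D_{m_1}(\widehat\nu-\nu)\le Cn^{-1/2}$. Lemma~\ref{l:mom} and Jensen's inequality give the rate $n^{-1/(2s)}$.

\emph{The case $\kappa<s$, and Theorem~\ref{t:k}.} Let $\widehat\nu$ minimise $\sum_md_m(\mu)/m$ over $\M_k$. By \eqref{e:jackson} and \eqref{e:Dd},
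\[
W(\widehat\nu,\nu)\le C\sum_md_m(\nu)/m.
\]
For $\nu\in\V_{n,k}$, Proposition~\ref{p:count} ii) applies with $z=\kappa+1/\log n$. For any finite $\kappa$ and $m\le n$ it gives
\begin{equation}\label{e:Nm}
\PP^\nu\big(N(4m^2)<cnm^{-2\kappa}\big)\le C\exp(-cnm^{-2\kappa}).
\end{equation}
Put $m_0=(n/K)^{1/(2\kappa)}$. For $m\le m_0$ we have $\min\{k,m\}\le K$, so \eqref{e:Ed} yields $\EE^\nu d_m(\nu)\le C(m/m_0)^\kappa$. Since $\kappa>1$,
\[
\EE^\nu W(\widehat\nu,\nu)\le C\sum_{m\le m_0}\frac{m^{\kappa-1}}{m_0^\kappa}+C\sum_{m>m_0}\frac1m\le\frac C{m_0},
\]
with $C$ independent of $k$. This proves Theorem~\ref{t:k}, and Theorem~\ref{t:rate} for $\kappa<s$. \qed

\subsection{Estimation at the critical exponent}

Suppose $\kappa=s$. Every level now carries a comparable amount of information on the coefficient $b$ of Lemma~\ref{l:mom}, and we pool the levels. Let $\gamma=1/(4s)$. In this subsection, sums over $m$ are restricted to $m_1\le m\le n^\gamma$.

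For odd $l\ge s$, the Chebyshev polynomial $\mathsf T_l$ satisfies
\[
|\mathsf T_l^{(s)}(0)|=l(l^2-1^2)(l^2-3^2)\cdots(l^2-(s-2)^2)\ge cl^s.
\]
Also $|\mathsf T_l^{(j)}|\le C_jl^j$ on $[-1+2\alpha,1-2\alpha]$. For $\xi\in I$, let $P_{m,\xi}(a)=\pm\mathsf T_{m-1}(a-\xi)$, with the sign that makes $P^{(s)}_{m,\xi}(\xi)$ positive. Then $\|P_{m,\xi}\|\le1$. The polynomial $G_\xi=\sum_mm^{-s}P_{m,\xi}$ has $|G_\xi^{(s+1)}|\le Cn^\gamma$ on $I$, and
\begin{equation}\label{e:G}
\|G_\xi\|_{C^{s-1}(I)}\le C,\qquad G_\xi^{(s)}(a)\ge c\log n\quad\text{for }a\in I,\ |a-\xi|\le2n^{-\gamma}.
\end{equation}

Let $\mathcal S_m$ consist of the first $n_m=\lceil cnm^{-2s}\rceil$ indices selected at level $m$. By \eqref{e:Nm}, all these sets lie in $\{1,\dots,n\}$ except with probability $Ce^{-c\sqrt n}$. On the exceptional event we return an arbitrary law. Define
\[
\widehat G_\xi=\sum_m\frac{m^{-s}}{n_m}\sum_{t\in\mathcal S_m}\widetilde P_{m,\xi}(Y_t^m).
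\]
The event $\{t\in\mathcal S_m\}$ belongs to $\G_{t-1}$, so $\widehat G_\xi-\nu(G_\xi)$ is a sum over $t$ of martingale differences. The $t$-th one is bounded by $Cn^{-1}\sum_mm^s\mathbf 1_{\{t\in\mathcal S_m\}}$. As $m$ is dyadic, its square is at most $Cn^{-2}\sum_mm^{2s}\mathbf 1_{\{t\in\mathcal S_m\}}$. Therefore
\[
\EE^\nu\big(\widehat G_\xi-\nu(G_\xi)\big)^2\le Cn^{-2}\sum_mm^{2s}n_m\le C\,\frac{\log n}n.
\]

Let $\Xi(\mu)$ be the set of points of $I\cap(\alpha+n^{-\gamma}\mathbb Z)$ within $2n^{-\gamma}$ of an atom of $\mu$. It has at most $5k$ elements. Let $\widehat\nu$ minimise over $\M_k$, up to an additive error $1$, the criterion
\[
\Gamma(\mu)=\sqrt n\,d_{m_1}(\mu)+\sqrt{n/\log n}\,\max_{\xi\in\Xi(\mu)}|\widehat G_\xi-\mu(G_\xi)|.
\]
The variable $\Lambda=2\Gamma(\nu)+1$ has bounded mean, and $\Gamma(\widehat\nu)+\Gamma(\nu)\le\Lambda$. Apply Lemma~\ref{l:mom} with $\mu=\widehat\nu$. By \eqref{e:Dd}, $\Delta\le4\Lambda n^{-1/2}$.

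If the first alternative of the lemma holds, or if $x_s-x_0>n^{-\gamma}$, then $W^{s-1}\le C\Lambda n^{\gamma-1/2}$. Otherwise some grid point $\xi$ is within $2n^{-\gamma}$ of all the $x_j$, so it belongs to $\Xi(\nu)\cap\Xi(\widehat\nu)$. Then \eqref{e:top} and \eqref{e:G} give
\[
c\,|b|\log n\le|\sigma(G_\xi)|+C\Delta\le C\Lambda\sqrt{\log n/n}.
\]
By \eqref{e:refined}, either $W^{s-1}\le C\Lambda n^{-1/2}$ or $W^s\le C\Lambda(n\log n)^{-1/2}$. Since $(1/2-\gamma)/(s-1)>1/(2s)$, in every case $W\le C\Lambda(n\log n)^{-1/(2s)}$. Taking expectations completes the proof of Theorem~\ref{t:rate}. \qed

\section{Performance of the maximum likelihood estimator}\label{s:mle}

\subsection{An upper bound}

We prove Theorem~\ref{t:mle} i). Round $\mu\in\M_k$ to a law $\mu'$ as follows. Move its atoms to a grid of $I$ with mesh $n^{-3}$. Multiply the weights by $1-1/n$, round them up to multiples of $1/(kn)$, and give the remaining mass to one of the atoms. There are at most $n^C$ possible results, and $W(\mu,\mu')\le2/n$. The event $\sum_{t\le n}(R_t+Z_t)\le n^3$ has probability at least $1-C/n^2$, and on it $\ell_n(\mu')\ge\ell_n(\mu)-C$ for every $\mu$.

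Let $\mathfrak h_R(\mu')=1-\sum_y(Q^R_{\mu'}(y)Q^R_\nu(y))^{1/2}$. Successive conditioning gives
\[
\EE^\nu\exp\Big(\tfrac12\big(\ell_n(\mu')-\ell_n(\nu)\big)+\sum_{t\le n}\mathfrak h_{R_t}(\mu')\Big)\le1.
\]
By a union bound, with probability at least $1-C/n$ the rounding $\mu'$ of $\ml$ satisfies $\sum_{t\le n}\mathfrak h_{R_t}(\mu')\le C\log n$.

Given $(R_t,Z_t)$, the order of the coins used at index $t$ has a law that does not depend on the environment. So for $R\ge4m^2$, the law $\beta_m^\mu$ is the image of $Q_\mu^R$ under a Markov kernel free of $\mu$. With Lemma~\ref{l:bern}, this gives $D_m(\mu'-\nu)^2\le C\mathfrak h_R(\mu')$. Hence
\[
N(4m^2)\,D_m(\mu'-\nu)^2\le C\log n\quad\text{for all }m.
\]
Taking $m=m_1$, and using \eqref{e:fixed} and Lemma~\ref{l:mom}, gives $W(\mu',\nu)\le C(\log n/n)^{1/(2s)}$. If $\kappa<\infty$, use \eqref{e:Nm} for $m\le(n/(C\log n))^{1/(2\kappa)}$ and the bound $D_m\le2$ for larger $m$. Then \eqref{e:jackson} gives $W(\mu',\nu)\le C(\log n/n)^{1/(2\kappa)}$. The exceptional events have total probability $O(1/n)$, and $W\le1$. \qed

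\subsection{A lower bound}

We prove Theorem~\ref{t:mle} ii). The true law will use all $k$ atoms. We show that the likelihood is increased by giving up one of them in order to fit a single unusual site.

Take $q=2r=s-1>\kappa$. Let $b_n=\theta\log\log n$ and $h=(b_n/n)^{1/(2\kappa)}$, where $\theta\in(0,1]$ is chosen at the end. The constants below do not depend on $\theta$. With $v_i=\rho(a_i)$ and $V_i=v_i(1+v_i)$, put
\[
\nu_n=\sum_{i\ge2}\pi_i\delta_{a_i}+\pi_1\mu^0_{v_1},\qquad
\nu^\circ=\sum_{i\ge2}\pi_i\delta_{a_i}+\pi_1\mu^1_{v_1}.
\]
The law $\nu_n$ has $k$ atoms, among them every $a_i$, and its weights are bounded below. The law $\nu^\circ$ has $k-1$ atoms. Both are within $Ch$ of $\ns$, so they are admissible and lie in $\V_{n,k}$. By Lemma~\ref{l:kl},
\begin{equation}\label{e:klb}
\KL(\PP_n^{\nu_n}\|\PP_n^{\nu^\circ})\le Cb_n.
\end{equation}
Let $J_i=\{a:|\rho(a)-v_i|\le(q+1)h\}$, and let $\mathcal B$ be the set of laws supported by $\bigcup_iJ_i$. In the scale of $\rho$, the atoms of $\nu_n$ are at least $2h$ apart. If $\mu\in\M_k$ and $W(\mu,\nu_n)<ch$, then in that scale $\mu$ has an atom at distance less than $h$ from each of them. It can have no other atom, so $\mu\in\mathcal B$.

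\begin{lemm}\label{l:near}
For large $n$, we have $\sup_{\mathcal B}\ell_n\le\ell_n(\nu^\circ)+C_1b_n$ with $\PP^{\nu_n}$-probability at least $3/4$.
\end{lemm}

\begin{lemm}\label{l:far}
With $\PP^{\nu_n}$-probability tending to one, $\sup_{\M_k}\ell_n\ge\ell_n(\nu^\circ)+\frac14\log\log n-C$.
\end{lemm}

Choose $\theta<1/(4C_1)$. By the two lemmas, with probability at least $1/2$ no maximiser belongs to $\mathcal B$. On that event $W(\ml,\nu_n)\ge ch$, which is Theorem~\ref{t:mle} ii).

\begin{proof}[Proof of Lemma~\ref{l:near}]
All expectations are under $\PP^{\nu_n}$. The variable $\ell_n(\nu_n)-\ell_n(\nu^\circ)$ is the log-likelihood ratio of $(Z_1,\dots,Z_n)$. Its mean is at most $Cb_n$ by \eqref{e:klb}, and its negative part has mean at most $1$. So its positive part has mean at most $Cb_n$. It remains to bound
\[
\ell_n(\mu)-\ell_n(\nu_n)=\sum_{t\le n}\log(1+X_t),\qquad X_t=\frac{Q^{R_t}_\mu(Z_t)}{Q^{R_t}_{\nu_n}(Z_t)}-1,
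\]
uniformly over $\mu\in\mathcal B$. Call $t\le n$ \emph{light} if $(q+1)^2h^2R_t\le\frac14\min_iV_i$, and \emph{heavy} otherwise.

\emph{Heavy indices.} Their expected number is at most $Cnh^{2\kappa}=Cb_n$, by \eqref{e:psi}. Let $\omega$ be the environment at index $t$; it is an atom of $\nu_n$. The function $a\mapsto R_t\log a+Z_t\log(1-a)$ has second derivative at most $-R_t$. Comparing its maximum with its value at $\omega$ gives, for every $\mu$,
\[
\log(1+X_t)\le C+\frac1{2R_t}\Big(\frac{R_t}\omega-\frac{Z_t}{1-\omega}\Big)^2.
\]
The right side has bounded mean given $\G_{t-1}$. The heavy indices thus contribute at most a nonnegative variable, free of $\mu$, with mean at most $Cb_n$.

\emph{Light indices.} Let $\sigma=\mu-\nu_n$ and $\sigma_{ij}=\int_{J_i}(\rho-v_i)^j\dd\sigma$. Since $\sum_i\sigma_{i0}=0$, expansion \eqref{e:meixner} gives
\[
\sum_{t\text{ light}}X_t=\sum_{i,j}\sigma_{ij}F_{ij},\qquad
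F_{ij}=\sum_{t\text{ light}}\bigg(\frac{p_{v_i}^{R_t}H_j^{R_t,v_i}}{Q_{\nu_n}^{R_t}}(Z_t)-\mathbf 1_{\{j=0\}}\bigg).
\]
Each $F_{ij}$ is a sum of martingale differences and does not depend on $\mu$. As $Q^R_{\nu_n}\ge cp^R_{v_i}$,
\[
\EE F_{ij}^2\le C\sum_{t\le n}\EE\big[(R_t/V_i)^j;\ t\text{ light}\big].
\]
Let $p=\lceil\kappa\rceil$, so that $p-1<\kappa<p$. For $j\ge p$, the definition of light indices and \eqref{e:psi}, with $p$ in place of $q$, give $((q+1)h)^{2j}\,\EE F_{ij}^2\le C4^{-j}b_n$. Also $|\sigma_{ij}|\le2((q+1)h)^j$. Hence
\[
F'=\sup_{\mu\in\mathcal B}\sum_i\sum_{j\ge p}|\sigma_{ij}F_{ij}|\quad\text{satisfies}\quad\EE F'\le C\sqrt{b_n}.
\]
For $j<p$ we have $\EE R_t^j\le C$, so $F=\sum_i\sum_{j<p}|F_{ij}|$ satisfies $\EE F^2\le Cn$. This is where we use that $\kappa$ is not an integer.

Put $\Delta'=\max_{0\le y<p\ks}|\int a(1-a)^y\dd\sigma(a)|$. For $j<p$, Hermite interpolation gives a fixed polynomial of degree less than $p\ks$ that differs from $\mathbf 1_{J_i}(\rho-v_i)^j$ by $O(h^p)$ on $\bigcup_lJ_l$. It is a linear combination of $1$ and the polynomials $a(1-a)^y$, $y<p\ks$. Therefore $|\sigma_{ij}|\le C(\Delta'+h^p)$.

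By Proposition~\ref{p:count} iii), with probability tending to one each pair $(1,y)$ with $y<p\ks$ occurs at least $cn$ times among the $(R_t,Z_t)$, $t\le n$. Such an index is light, $X_t$ is bounded there, and $|X_t|\ge|\int a(1-a)^y\dd\sigma|$. We use $\log(1+X_t)\le X_t-cX_t^2$ at these indices and $\log(1+X_t)\le X_t$ elsewhere. This gives
\[
\sum_{t\text{ light}}\log(1+X_t)\le CF(\Delta'+h^p)-cn\Delta'^2+F'\le\frac{CF^2}n+CFh^p+F'.
\]
The last expression is free of $\mu$. Its mean is at most $C(1+\sqrt{b_n})$, because $\sqrt n\,h^p\to0$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:far}]
Let $E$ be the event that the stated inequality fails. We shall prove that
\begin{equation}\label{e:fail}
\PP^{\nu^\circ}(E)\le\exp\big(-c(\log n)^{1/4}\big).
\end{equation}
This suffices, since \eqref{e:klb} and the data processing inequality give
\[
\PP^{\nu_n}(E)\le\frac{Cb_n+\log2}{\log(1/\PP^{\nu^\circ}(E))}.
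\]
We work under $\PP^{\nu^\circ}$ from now on. As $\kappa<\infty$, we have $\ks\ge2$. Put $v=v_2$, $V=V_2$ and $\gamma=1/(16\kappa)$. By Proposition~\ref{p:count}, Chebyshev's inequality and a union bound over integers, outside an event of probability $Cn^{-1/2}$,
\begin{equation}\label{e:two}
cnx^{-\kappa}\le N(x)\le Cnx^{-\kappa}\quad\text{for all }1\le x\le n^\gamma.
\end{equation}

\emph{An unusual site exists.} For an integer $x\in[n^{\gamma/2},n^\gamma)$, let
\[
w_x=x^\kappa/n,\qquad g_x=\log(1/w_x)+\tfrac14\log\log n.
\]
Then $\frac{15}{16}\log n\le g_x\le\log n-1$. Call the pair of integers $(x,y)$ \emph{unusual} if $y>xv$ and
\[
g_x\le\frac{(y-xv)^2}{2Vx}\le g_x+1.
\]
For each $x$, the number of such $y$ is of order $\sqrt{x/\log n}$. In particular there are at most $n^{2\gamma}$ unusual pairs.

For such a pair put $u=y/x$, which tends to $v$ uniformly. Stirling's formula gives $p^x_u(y)\asymp x^{-1/2}$. For every $v'$ we have $p^x_{v'}(y)=p^x_u(y)e^{-x\Phi_{v'}(u)}$. By \eqref{e:Phi}, $x\Phi_v(u)=g_x+O(1)$, whereas $\Phi_{v'}(u)\ge c$ at the other values $v'$ of $\rho$ charged by $\nu^\circ$. It follows that
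\begin{equation}\label{e:out}
Q^x_{\nu^\circ}(y)\asymp e^{-g_x}p_u^x(y)\asymp e^{-g_x}x^{-1/2}.
\end{equation}
Let $\chi_t$ be the probability, given $\G_{t-1}$, that $(R_t,Z_t)$ is unusual. By \eqref{e:out}, $\chi_t\ge cR_t^\kappa n^{-1}(\log n)^{-3/4}$ whenever $R_t\in[n^{\gamma/2},n^\gamma)$. On the event \eqref{e:two}, integration by parts gives
\[
\sum_{t\le n}R_t^\kappa\,\mathbf 1_{\{n^{\gamma/2}\le R_t<n^\gamma\}}\ge\kappa\int_{n^{\gamma/2}}^{n^\gamma}x^{\kappa-1}N(x)\,\dd x-Cn\ge cn\log n.
\]
On that event, therefore, $\sum_{t\le n}\chi_t\ge c(\log n)^{1/4}$. The product of $\exp(\chi_1+\dots+\chi_t)$ and the indicator that no unusual pair has occurred by time $t$ is a supermartingale. So the probability that \eqref{e:two} holds and no unusual pair occurs by time $n$ is at most $\exp(-c(\log n)^{1/4})$.

\emph{Fitting it costs little.} Fix a deterministic unusual pair $(x,y)$, and let $u=y/x$ and $w=w_x\le n^{-15/16}$. The law $\mu_{x,y}=(1-w)\nu^\circ+w\delta_{1/(1+u)}$ belongs to $\M_k$, and
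\[
\ell_n(\mu_{x,y})-\ell_n(\nu^\circ)=\sum_{t\le n}\log(1+wX'_t),\qquad X'_t=\frac{p_u^{R_t}(Z_t)}{Q_{\nu^\circ}^{R_t}(Z_t)}-1\ge-1.
\]
The $X'_t$ are martingale differences. When $R_t\le x/16$, identity \eqref{e:kernel} bounds the conditional variance by
\[
\pi_2^{-1}\big(1-(u-v)^2/V\big)^{-x/16}\le Ce^{(g_x+1)/4}\le Cn^{1/4}.
\]
Now $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. By the inequalities of Chebyshev and Markov,
\[
\sum_{t\le n:\,R_t\le x/16}\log(1+wX'_t)\ge-2
\]
except with probability $Cw^2n^{5/4}\le Cn^{-5/8}$. Since $2\gamma\le1/8$, this holds for all unusual pairs at once, except with probability $Cn^{-1/2}$.

Suppose that these bounds and \eqref{e:two} hold, and that $(R_{t_0},Z_{t_0})=(x,y)$ is unusual for some $t_0\le n$. By \eqref{e:out}, the index $t_0$ contributes at least $\log w+g_x-C=\frac14\log\log n-C$. The other indices with $R_t>x/16$ contribute at least $-2wN(x/16)\ge-C$, and the remaining ones at least $-2$. Hence $\ell_n(\mu_{x,y})\ge\ell_n(\nu^\circ)+\frac14\log\log n-C$. This proves \eqref{e:fail}.
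\end{proof}

\end{document}
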